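# Exact Conditions for Linear Optimality in a Stochastic Control Problem with Active Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We solve the scalar Gaussian control problem with active learning posed by Başar in 1988, for all values of its parameters and for finite and infinite horizons. A linear policy was known to be optimal under a sufficient condition. We show that no condition is needed for two stages, and that linear optimality can fail for every longer horizon. With randomization allowed, the optimum is a linear policy plus Gaussian noise. Among deterministic policies based on the current state and past measurements, either a linear policy is optimal or no optimal policy exists, and an exact test decides which. For the discounted infinite horizon, noise is used at most once and the gains converge to a unique stationary value. For finite-horizon Gaussian vector models, we obtain the value from a semidefinite program.**

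## I. Introduction

When a control affects what an observer will learn, a linear Gaussian model with a quadratic payoff need not have a linear solution. Even if the best linear policy can be computed, it is usually hard to decide whether a nonlinear one does better. For Witsenhausen's counterexample, this question is the subject of recent work [10].

Başar [2] studied a problem of this kind arising from the monetary policy model of Cukierman and Meltzer [6]; its economic side is developed in [3]. He found the best affine policy and, using nested zero-sum games, showed it to be globally optimal under a sufficient condition [2, Theorems 3.1 and 5.1]. For two stages, he suggested that the conclusion may hold for all parameter values. His infinite-horizon theorem retains the condition, and he left higher-order state processes open. We know of no later work that removes the condition or exhibits a failure of linear optimality.

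Our objective is to solve the scalar problem without that condition. The results are as follows.

1. For two stages, a linear policy is always optimal (Theorem 3.1).
2. For every horizon, a concave dynamic program gives the value and an optimal randomized policy (Theorem 4.1).
3. An exact test decides whether a linear policy is optimal. When it fails, nonlinear policies do strictly better, and the deterministic class of [2] contains no optimal policy (Theorem 5.1).
4. For the infinite horizon, the optimal policy randomizes at most once and converges to a stationary linear law (Theorem 5.2).
5. The test fails on an open set of parameters for every horizon of three or more stages. For three stages we find the failure region in closed form. The largest possible loss from using affine policies grows linearly with a finite horizon (Section VI).

Several of our tools have precedents. The verification identity in Lemma 2.2 develops Başar's comparison with a fixed linear estimator. Covariance relaxations attained by linear rules plus noise appear in Gaussian signaling [13] and feedback capacity [7], [12]. That a linear conditional mean in Gaussian noise forces a Gaussian prior is classical; see [1]. So is the approximation of randomized by deterministic strategies; see [11]. The usefulness of noise for concealment is a theme of [6] and, in an equilibrium model of insider trading, of [8].

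Section II gives the model and the verification identity. Section III treats two stages, and Section IV treats all horizons with randomization. Section V returns to deterministic policies and studies the infinite horizon. Section VI gives explicit conditions and the vector extension, and Section VII concludes. An approximation argument is deferred to the Appendix.

## II. The Mathematical Model

Let $1\le N\le\infty$, so that there are $N+1$ stages. The problem is to maximize

$$J(\gamma)=\sum_{i=0}^N\beta^iE\Big[x_i(u_i-E[u_i|I_i])-\tfrac12u_i^2\Big] \tag{2.1}$$

subject to

$$x_{i+1}=\rho x_i+c_i+v_i,\qquad y_i=u_i+w_i,\qquad I_i=(y_0,\dots,y_{i-1}). \tag{2.2}$$

Here $\beta,\rho\in(0,1)$ and the $c_i$ are constants. The variables $x_0,v_i,w_i$ are independent Gaussians with positive variances $\sigma_0,\sigma_v,\sigma_w$, and $v_i,w_i$ have mean zero. By scaling we take $\sigma_w=1$, so payoffs are measured in units of $\sigma_w$. Put

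$$p_0=\sigma_0/\sigma_w,\qquad r=\sigma_v/\sigma_w,\qquad \theta=\beta\rho^2 .$$

Let $\Gamma$ be the class of Borel policies $u_i=\gamma_i(I_i,x_i)$ considered in [2]. In the larger class $\Gamma_R$, the control may also depend on past states and on independent private randomness. In both classes we require $\sum\beta^iEu_i^2<\infty$. Write $J^*=\sup_\Gamma J$, and let $J_A$ be the supremum over the affine policies in $\Gamma$.

For any policy, set

$$e_i=x_i-E[x_i|I_i],\qquad \hat e_i=E[e_i|I_{i+1}],$$

$$\bar u_i=E[u_i|I_i],\qquad \tilde u_i=u_i-\bar u_i,\qquad \tilde y_i=\tilde u_i+w_i .$$

Then $Ee_i^2\le \operatorname{var}x_i\le B:=\max\{p_0,r/(1-\rho^2)\}$, and

$$2J=\sum\beta^iE[2e_i\tilde u_i-\tilde u_i^2-\bar u_i^2]. \tag{2.3}$$

A *Gaussian policy* has the form

$$u_i=L_ie_i+\sqrt{z_i}\,\xi_i, \tag{2.4}$$

with constants $L_i$ and $z_i\ge0$ and independent private standard normal variables $\xi_i$. It is *linear* if every $z_i$ is zero. To a triple $(p,L,z)$ with $p>0$ we associate

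$$m=Lp,\quad s=L^2p+z,\quad k=\frac m{1+s},\quad q=p-\frac{m^2}{1+s},\quad t=\frac qp=1-kL>0. \tag{2.5}$$

Under (2.4), the Kalman filter [9] shows that $e_i\sim N(0,p_i)$ is independent of $I_i$, and that

$$\hat e_i=k_iy_i,\qquad p_{i+1}=r+\rho^2q_i,\qquad 2J=\sum\beta^i(2m_i-s_i). \tag{2.6}$$

*Lemma 2.1:* i) The value $J_A$ is attained by a linear policy. ii) The payoff of every Gaussian policy is a limit of payoffs of policies in $\Gamma$.

*Proof:* An affine policy has the form $u_i=L_ie_i+\bar u_i$. Deleting $\bar u_i$ preserves the observer's information and does not decrease (2.3), as in [2, Proposition 4.2]. For a linear policy,

$$2J=\sum\beta^ip_i-\sum\beta^ip_i(1-L_i)^2,\qquad \min(p_0,r)\le p_i\le B.$$

Each $L_i$ is therefore bounded along a maximizing sequence. Pass to a subsequence on which every $L_i$ converges, and apply dominated convergence to the first sum and Fatou's lemma to the second. This proves i). Part ii) is proved in the Appendix. □

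We say that a Gaussian policy *has multipliers* if at each stage there are numbers $a,b\ge0$ and $\lambda$ with

$$a=1-bk^2,\qquad aL=1-bk,\qquad az=0,\qquad \lambda=b+aL^2, \tag{2.7}$$

and these are linked across stages by

$$b_i=\theta\lambda_{i+1}. \tag{2.8}$$

We set $\lambda_{N+1}=0$ if $N$ is finite, and require $\beta^i\lambda_i\to0$ otherwise.

*Lemma 2.2:* If a Gaussian policy $\gamma^\circ$ has multipliers, then for every $\gamma\in\Gamma_R$,

$$2J(\gamma^\circ)-2J(\gamma)=\sum\beta^iD_i,\qquad D_i=E\big[\bar u_i^2+a_i(\tilde u_i-L_ie_i)^2+b_i(\hat e_i-k_i\tilde y_i)^2\big]. \tag{2.9}$$

The coefficients are those of $\gamma^\circ$, and the random variables are generated by $\gamma$.

*Proof:* Under $\gamma$, let $p_i'=Ee_i^2$ and $q_i'=E(e_i-\hat e_i)^2$, so that $p'_{i+1}=r+\rho^2q_i'$. Since $\tilde y_i$ is $I_{i+1}$-measurable, orthogonality gives

$$q_i'=E(e_i-k_i\tilde u_i)^2+k_i^2-E(\hat e_i-k_i\tilde y_i)^2 .$$

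By (2.7), $2eu-u^2+b(e-ku)^2=\lambda e^2-a(u-Le)^2$ for all real $e,u$. Hence

$$E[2e_i\tilde u_i-\tilde u_i^2-\bar u_i^2]+b_iq_i'=\lambda_ip_i'+b_ik_i^2-D_i. \tag{2.10}$$

By (2.8), $b_iq_i'=\beta\lambda_{i+1}(p'_{i+1}-r)$. The same equations hold for $\gamma^\circ$ with $D_i=0$. Subtract, multiply by $\beta^i$ and sum. The variance terms telescope, and the boundary term vanishes because the variances are at most $B$. □

*Lemma 2.3:* Suppose (2.7) holds with $a\ge0$ and $b>0$. Then $0<L<1$, $0<k\le1$, and

$$at=1-k,\qquad 1-L=bkt,\qquad a(\lambda-1)=b(1-k)^2, \tag{2.11}$$

$$\lambda=L+bt=1+\frac{(1-k)(1-L)}k\le\frac1k. \tag{2.12}$$

Exactly one of two cases occurs.

- *Regular:* $a>0$, $z=0$, $k<1$ and $\lambda>1$.
- *Singular:* $a=0$, $b=k=\lambda=1$, and

$$L=1-q/p,\qquad z=L(1-L)p-1=q-1-q^2/p. \tag{2.13}$$

Whenever $z=0$, we also have

$$1-b=\alpha(\lambda-1),\qquad \alpha:=\frac{sL}{1-L}-1. \tag{2.14}$$

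*Proof:* Substituting $t=1-kL$ in (2.7) gives (2.11). If $L\le0$, then $k\le0$ and $aL=1-bk>0$, which is impossible. Thus $L,k>0$, and (2.11) gives $L<1$ and $k\le1$. Next, $\lambda=b+L(1-bk)=L+bt$, which gives (2.12).

By (2.11), $a=0$ exactly when $k=1$. In that case $b=1$ and $Lp=1+s$, which gives (2.13). Finally, if $z=0$ then $1+s=1/t$, and both sides of (2.14) equal $(1-k)(L-t)/(kt)$. □

If instead $b=0$, as at a final stage, (2.7) gives $a=L=\lambda=1$ and $z=0$.

## III. The Two-Stage Version

We first answer the question raised in [2, Remark 3.1].

*Theorem 3.1:* Let $N=1$. For all parameter values, the equation

$$p_0=P(k):=\frac{k(1-\theta k^2)^2}{(1-k)(1-\theta k)} \tag{3.1}$$

has exactly one root $k\in(0,1)$. Up to null sets, the unique optimal policy in $\Gamma_R$, and hence in $\Gamma$, is

$$u_0=\frac{1-\theta k}{1-\theta k^2}\,e_0,\qquad u_1=e_1 .$$

*Proof:* A root exists because $P(0)=0$ and $P(k)\to\infty$ as $k\uparrow1$. Let $L_0$ be the displayed gain. Equation (3.1) reads $p_0=k/[L_0(1-kL_0)]$, so $k$ is the Kalman gain (2.5) of $L_0$. The policy therefore has multipliers, with $b_0=\theta$, $a_0=1-\theta k^2>0$ and $a_1=1$. Lemma 2.2 gives optimality and uniqueness. Since $L_0$ determines $k$, the root is unique. □

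The inequality $k<1$ is equivalent to $L_0(1-L_0)p_0<1$. Thus the hypothesis of [2, Theorem 3.1] always holds. A third stage changes the situation.

*Example 3.1:* Let $N=2$, $\beta=24/25$, $\rho^2=5/6$, $r=1/15$ and $p_0=12$, so that $\theta=4/5$. Take $u_2=e_2$ and the following values.

| $i$ | $p$ | $L$ | $z$ | $k$ | $a$ | $b$ | $\lambda$ |
|---|---|---|---|---|---|---|---|
| 0 | 12 | 9/10 | 2/25 | 1 | 0 | 1 | 1 |
| 1 | 16/15 | 3/4 | 0 | 1/2 | 4/5 | 4/5 | 5/4 |

They satisfy (2.5)–(2.8), so this policy, which adds noise at stage 0, is optimal in $\Gamma_R$. Theorem 5.1 will show that no policy in $\Gamma$ attains its payoff. □

## IV. Solution for an Arbitrary Horizon

With the notation (2.5), define for $p>0$

$$V_i(p)=\max_{L\in\mathbb R,\ z\ge0}F_i(p,L,z),\qquad F_i=2m-s+\beta V_{i+1}(r+\rho^2q). \tag{4.1}$$

For finite $N$, start from $V_{N+1}=0$. For $N=\infty$, every $V_i$ equals the limit $V$ of the iterates of (4.1) started from zero. Let $\gamma^*$ be the Gaussian policy obtained by using the maximizers successively, starting at $p_0$.

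*Theorem 4.1:* For all parameter values and $1\le N\le\infty$, the maximizers in (4.1) are unique, $\gamma^*$ has multipliers, and

$$J^*=\max_{\Gamma_R}J=J(\gamma^*)=\tfrac12V_0(p_0).$$

The proof uses two lemmas and a reduced form of the stage payoff. For $m\ge0$, (2.5) gives

$$2m-s=p-q+1-\big(\sqrt{1+s}-\sqrt{p-q}\big)^2,\qquad z=(1+s)q/p-1. \tag{4.2}$$

The largest stage payoff compatible with a given $q\in(0,p]$ is therefore

$$R(p,q)=p-q+1-\max\{\phi(p,q),0\}^2,\qquad \phi(p,q)=\sqrt{p/q}-\sqrt{p-q}. \tag{4.3}$$

A linear policy pays the penalty $\phi^2$ even when $\phi<0$. This is the source of the gain from noise.

*Lemma 4.1:* For $i\le N$, the function $V_i$ is well defined, nondecreasing, concave and continuously differentiable. Moreover $0\le V_i(p)\le p+C$, where $C=(1+\beta r)/(1-\beta)$.

*Proof:* In the variables $(p,m,s)$, the feasible set $s\ge m^2/p$ is convex, and $q$ is concave and increasing in $p$. Thus (4.1) preserves concavity and monotonicity. The maximum is attained because $2m-s\le2\sqrt{ps}-s$. The bounds are preserved because $R\le p-q+1$ and $\theta<1$.

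The recursion is a $\beta$-contraction in the supremum norm on every interval $(0,B']$ with $B'\ge r/(1-\rho^2)$. Hence $V$ exists, solves (4.1), and has the same properties.

At a maximizer, $q<p$. Indeed, a small $L>0$ with $z=0$ gains $2Lp+O(L^2)$ over $L=z=0$, since $V_{i+1}$ is locally Lipschitz. For this $q$, the function

$$p'\mapsto R(p',q)+\beta V_{i+1}(r+\rho^2q)$$

is differentiable near $p$, lies below $V_i$, and touches it at $p$. A concave function with such a minorant at every point is continuously differentiable. This is the envelope argument of [4]. □

*Lemma 4.2:* A pair $(L,z)$ maximizes (4.1) if and only if (2.7) holds with $a\ge0$ and $b=\theta V'_{i+1}(r+\rho^2q)$. The maximizer is unique and continuous in $p$, and $V_i'(p)=\lambda\ge1$. The derivative $V_i'$ is strictly decreasing where it exceeds 1, and tends to 1 as $p\to\infty$.

*Proof:* With this $b$ and $a=1-bk^2$,

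$$\partial_zF_i=-a,\qquad \partial_LF_i=2p(1-bk-aL).$$

Thus (2.7) is necessary. Conversely, suppose it holds. Apply the calculation (2.10) to any triple $(p',L',z')$, and bound $V_{i+1}$ by its tangent. This gives

$$F_i(p',L',z')\le F_i(p,L,z)+\lambda(p'-p)-a[z'+p'(L'-L)^2]-b(1+s')(k'-k)^2. \tag{4.4}$$

Hence $(L,z)$ is a maximizer and $\lambda=V_i'(p)$. Lemma 2.3 and the sentence after it give $\lambda\ge1$. In particular, $b\ge\theta$ whenever $i<N$. Concavity and $V_i\le p+C$ now give $V_i'\to1$.

Suppose $V_i'(p)=V_i'(p')>1$. Then $a,b>0$ at $p$, and $V_i$ is affine between the two points. Applying (4.4) to a maximizer at $p'$ forces $z'=0$, $L'=L$ and $k'=k$. Therefore $p'=k/[L(1-kL)]=p$, which proves strict decrease.

If $a>0$, uniqueness follows from (4.4) with $p'=p$. Otherwise all maximizers are singular and satisfy $V'_{i+1}(r+\rho^2q)=1/\theta>1$. This determines $q$, and (2.13) determines $(L,z)$. Continuity follows from uniqueness and the bounds $0<L\le1$, $0\le z\le p/4$. □

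*Proof of Theorem 4.1:* The last bounds show that $\gamma^*$ is admissible. Lemma 4.2 supplies multipliers $\lambda_i=V_i'(p_i)$. For $N=\infty$ these are bounded by $V'(\min(p_0,r))$. Lemma 2.2 gives optimality in $\Gamma_R$, iteration of (4.1) gives the payoff, and Lemma 2.1 ii) identifies it with $J^*$. □

The use of noise obeys a threshold rule.

*Proposition 4.1:* Let $i<N$. If $\theta V'_{i+1}(r+\rho^2)\le1$, the maximizer is regular for every $p$. Otherwise there is a unique $\bar q_i>1$ with $\theta V'_{i+1}(r+\rho^2\bar q_i)=1$. In that case the maximizer is singular exactly when

$$p\ge\bar p_i:=\bar q_i^{\,2}/(\bar q_i-1).$$

It is then given by (2.13) with $q=\bar q_i$, and $z>0$ exactly when $p>\bar p_i$.

*Proof:* A singular maximizer has $b=1$ and, by (2.13), $q>1$ and $p\ge q^2/(q-1)$. The properties of $V'_{i+1}$ in Lemma 4.2 give the first assertion, and the existence and uniqueness of $\bar q_i$. For $p\ge\bar p_i$, the pair (2.13) with $q=\bar q_i$ satisfies (2.7) with $a=0$ and $b=k=1$, so it is the maximizer. □

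## V. Optimality Over the Deterministic Class, and the Infinite Horizon Case

### A. Optimality Over the Deterministic Class

*Theorem 5.1:* For all parameter values and $1\le N\le\infty$, the following are equivalent.

a) There is an optimal policy in $\Gamma$.

b) $J_A=J^*$.

c) The policy $\gamma^*$ has $z_i=0$ for all $i$.

d) Some policy that is best among linear policies satisfies, along its own trajectory,

$$L_i(1-L_i)p_i\le1\quad\text{for all }i. \tag{5.1}$$

If these conditions hold, $\gamma^*$ is the unique optimal policy in $\Gamma_R$, up to null sets. If they fail, some nonlinear policy in $\Gamma$ has payoff greater than $J_A$, and no policy in $\Gamma$ is optimal.

At a singular stage the second square in (2.9) disappears, so that stage alone does not determine the control. The next lemma recovers the missing information from the following stage.

*Lemma 5.1:* Let $p_i,L_i,z_i$ be the coefficients of $\gamma^*$. Under any optimal policy in $\Gamma_R$, the variables $e_i$, $u_i-L_ie_i$ and $I_i$ are independent. The first two are centered Gaussians with variances $p_i$ and $z_i$.

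*Proof:* By (2.9), $\bar u_i=0$ for all $i$, $\hat e_i=k_iy_i$ for $i<N$, and $u_i=L_ie_i$ whenever $a_i>0$.

Assume inductively that $e_i\sim N(0,p_i)$ is independent of $I_i$, as is true for $i=0$. If $a_i>0$, the assertion at stage $i$ is immediate, and the Kalman filter advances the induction.

Suppose $a_i=0$. Then $k_i=1$ and $\lambda_{i+1}=1/\theta>1$, so stage $i+1$ is regular and is not final. Omitting the index $i+1$, we have

$$y=Le+w,\qquad E[e|I,y]=ky.$$

Let $f$ be the conditional characteristic function of $e$ given $I$, and write $\jmath=\sqrt{-1}$. Almost surely,

$$E[(e-ky)\exp(\jmath\omega y)\,|\,I]=0$$

for all rational $\omega$, and hence for all real $\omega$. Since $w$ is standard normal and independent of $(e,I)$, this equation becomes

$$(1-kL)f'(L\omega)=-k\omega f(L\omega).$$

As $L>0$ and $k/[L(1-kL)]=p_{i+1}$, its solution is $f(\omega)=\exp(-p_{i+1}\omega^2/2)$. Thus $e_{i+1}\sim N(0,p_{i+1})$ is independent of $I_{i+1}$, which advances the induction.

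It remains to identify $u_i$. We have $e_{i+1}=\rho(e_i-y_i)+v_i$, with $v_i$ independent of $(e_i,I_{i+1})$. Dividing characteristic functions shows that $e_i-y_i\sim N(0,q_i)$ is independent of $(I_i,y_i)$. A second division, in $e_i=(e_i-y_i)+y_i$, shows that $y_i$ is $N(0,p_i-q_i)$ given $I_i$.

The conditional law of $(e_i,y_i)$ given $I_i$ is therefore the same as under $\gamma^*$. Dividing out the characteristic function of $w_i$ gives the same conclusion for $(e_i,u_i)$. □

*Proof of Theorem 5.1:* An optimal policy in $\Gamma$ is optimal in $\Gamma_R$ by Theorem 4.1. Under it, $u_i-L_ie_i$ is a function of $(I_i,e_i)$ and, by Lemma 5.1, is independent of that pair. Hence $z_i=0$, and a) implies c). Clearly c) implies b), and b) implies a) by Lemma 2.1 i).

Under these conditions, Lemma 5.1 gives uniqueness. Also d) holds, because for a linear policy (5.1) says precisely that $k_i\le1$.

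Now assume d). For that linear policy, define

$$\lambda_i=\sum_{j=i}^N\theta^{j-i}(t_i\cdots t_{j-1})^2(2L_j-L_j^2),\qquad b_i=\theta\lambda_{i+1},\qquad a_i=1-b_ik_i^2 .$$

Admissibility gives $\sum\beta^jL_j^2<\infty$, so these series converge and, if $N=\infty$, $\beta^i\lambda_i\to0$. With the gains held fixed, $\partial p_{j+1}/\partial p_j=\rho^2t_j^2\le\rho^2$. We may therefore differentiate the payoff term by term, and stationarity in $L_i$ gives $1-L_i=b_ik_it_i$.

Using $t=1-kL$, we obtain at each stage

$$aL=1-bk,\qquad at=1-k\ge0,\qquad \lambda=2L-L^2+bt^2=b+aL^2 .$$

Iterating the last identity gives $\lambda_i=\sum_{j\ge i}\theta^{j-i}a_jL_j^2\ge0$. The policy thus has multipliers, and Lemma 2.2 gives b). The final assertion of the theorem is the negation of a) and b). □

*Remark 5.1:* In the notation of [2], $\tilde p_i=\lambda_i$ and $K_i=\rho k_i$. The hypothesis of [2, Theorem 5.1] asks for a linear policy whose multipliers $a_i$ are all positive. It becomes necessary once $a_i=0$ is admitted. □

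*Remark 5.2:* The information available in $\Gamma$ matters for nonexistence. A controller that also remembers $x_{i-1}$ can use the normalized residual $x_{i-1}-E[x_{i-1}|x_i,I_i]$ as $\xi_i$ for $i\ge1$, leaving (2.6) unchanged. By Lemma 5.1, a deterministic optimum with memory of past states exists exactly when $z_0=0$. In Example 3.1, memory does not restore existence. □

### B. The Infinite Horizon Case

For $N=\infty$, the optimal variances satisfy $p_{i+1}=g(p_i)$, where $g(p)=r+\rho^2q(p)$ and $q(p)$ comes from (4.1). Convergence is asserted in [2, Theorem 5.2] under that paper's sufficient condition. Since the gain depends on $p$, the inequality $\rho^2<1$ does not by itself exclude cycles. We prove convergence with no additional hypothesis.

*Theorem 5.2:* Let $N=\infty$. The equation

$$rt(1-2\theta t+\theta t^2)^2=(1-t)(1-\rho^2t)(1-\theta t)^2 \tag{5.2}$$

has exactly one root $t^*\in(0,1)$. For every $p_0>0$, the policy $\gamma^*$ satisfies

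$$p_i\to p^*=\frac r{1-\rho^2t^*},\qquad L_i\to L^*=1-\frac{\theta t^*(1-t^*)}{1-\theta t^*}. \tag{5.3}$$

Moreover, $z_i>0$ for at most one index $i$.

*Lemma 5.2:* The map $g$ has no orbit of least period two.

*Proof:* Suppose $g$ interchanges $p_1<p_2$. In this proof, subscripts label these two points. Then

$$p_2-p_1=\rho^2(q_1-q_2),\qquad \lambda_1\ge\lambda_2\ge1,\qquad b_1=\theta\lambda_2,\qquad b_2=\theta\lambda_1 .$$

Point 1 is regular, since otherwise $\lambda_1=\lambda_2=1$ and $1=b_1=\theta$. If $z_2>0$, lower $p_2$ to the threshold $\bar p$ of Proposition 4.1. This preserves $q_2,b_2,\lambda_2$, and $\bar p>p_1$ because $V'(\bar p)=1<\lambda_1$. In either case we now have

$$z_1=z_2=0,\qquad 0<p_2-p_1<q_1-q_2 .$$

By (2.14), the quantity

$$\psi:=1-b-\theta(\lambda-1)=(\lambda-1)(\alpha-\theta) \tag{5.4}$$

equals $1+\theta-\theta(\lambda_1+\lambda_2)$ at both points. We derive the contradiction $\psi_2>\psi_1$.

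Move along the segment from $(p_1,q_1)$ to $(p_2,q_2)$, with $\dot q=-1$ and $\dot p=\tau\in(0,1)$. On it define

$$t=q/p,\qquad s=p/q-1,\qquad L=\sqrt{1/q-1/p},\qquad k=Lq.$$

These agree with (2.5) at the endpoints. Both $s$ and $L$ increase strictly, and $L<1$, so $\alpha$ increases strictly. If $\alpha_1<\theta$, then (5.4), $\lambda_1\ge\lambda_2\ge1$ and $\lambda_1>1$ already give $\psi_2>\psi_1$. We may therefore assume $\alpha_1\ge\theta$.

At point 1 we then have $\alpha\lambda\ge\theta\lambda_2=b=1-\alpha(\lambda-1)$. Since $\lambda\le1/k$,

$$\alpha\ge\frac1{2\lambda-1}\ge\frac k{2-k}\ge2k-1 .$$

Using $t\ge1-L$, we obtain at that point

$$2k\le1+\alpha=\frac{kL^2}{t(1-L)}\le\frac{kL^2}{(1-L)^2}.$$

Hence $1-L\le\sqrt2-1$ at point 1, and therefore on the whole segment.

Put $\chi=(1-L)/t$, so that $\chi\le1$ is equivalent to $k\le1$. Differentiation gives

$$q\,\frac{\dot\chi}\chi=1+\tau t-\frac{1+\tau t^2}{2k(1-L)} .$$

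The right side is nonpositive wherever $k\le1$, because

$$\frac{1+\tau t^2}{1+\tau t}\ge\frac{1+t^2}{1+t}\ge2(\sqrt2-1).$$

Since $\chi_1<1$, it follows that $\chi$ is nonincreasing on the entire segment. Finally, at both endpoints (2.12) gives

$$\psi=(1-\chi)\Big[L-\frac{(1+\theta)(1-L)}s\Big].$$

The first factor is positive and nondecreasing along the segment. The second is strictly increasing, and is nonnegative at point 1 because $\alpha_1\ge\theta$. Hence $\psi_2>\psi_1$. □

*Proof of Theorem 5.2:* The map $g$ is continuous and sends $[\min(p_0,r),B]$ into itself. Coppel's theorem [5] states that if a continuous self-map of a compact interval has no orbit of least period two, then every orbit converges to a fixed point. By Lemma 5.2, it applies to $g$.

At a fixed point $b=\theta\lambda$, so the point is regular. Equations (2.11) and (2.12) give

$$\lambda(1-\theta t)=L,\qquad 1-L=\frac{\theta t(1-t)}{1-\theta t}. \tag{5.5}$$

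Also $p=(1-t)/(tL^2)$ and $r=p(1-\rho^2t)$. These relations yield (5.2) and the formulas in (5.3).

To prove uniqueness, put $\delta=1-t$ and $\epsilon=1-\theta$, and solve (5.2) for $r$ as a function of $\delta\in(0,1)$. Then

$$\delta\frac{d\log r}{d\delta}=\frac1{1-\delta}+\frac{\rho^2\delta}{1-\rho^2+\rho^2\delta}+2\frac{\theta\delta}{\epsilon+\theta\delta}-4\frac{\theta\delta^2}{\epsilon+\theta\delta^2}.$$

Since $\rho^2>\theta$ and $\delta<1$, each of the first three fractions exceeds the last. The derivative is positive, so the root is unique. Continuity of the maximizer gives $L_i\to L^*$.

Suppose $z_i,z_j>0$ with $i<j$. Proposition 4.1 gives $q_i=q_j$, so the orbit is periodic from time $i+1$. Since it converges, it is constant from that time. Thus $p_j=p^*$, which is regular, a contradiction. □

## VI. Explicit Conditions, and the Vector Case

### A. Conditions on the Parameters

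We say that *linear optimality holds* when the equivalent conditions of Theorem 5.1 hold.

*Corollary 6.1:* Let $N=2$, and put

$$\nu=\sqrt{1+1/\theta},\qquad \hat p=\frac{1+\nu-\nu^2}{\nu(\nu+1)(\nu-1)^4},\qquad \bar q=\frac{\hat p-r}{\rho^2}.$$

Linear optimality fails if and only if $\bar q>1$ and $p_0>\bar q^{\,2}/(\bar q-1)$.

*Proof:* Only stage 0 can be singular, since $b_1=\theta$. By Theorem 3.1 and (2.11),

$$V_1'(P(k))=1+\frac{\theta(1-k)^2}{1-\theta k^2},\qquad 0<k<1.$$

The right side equals $1/\theta$ at $k=\theta\pm(1-\theta)\nu$. The larger root exceeds 1. The smaller is $(1+\nu-\nu^2)/(\nu-1)$, which lies in $(0,1)$ exactly when $\hat p>0$. At this root $L=\nu(\nu-1)$ and $t=(\nu-1)^2(\nu+1)$, so $P(k)=k/(Lt)=\hat p$. Now apply Proposition 4.1. □

*Corollary 6.2:* Let $2\le N\le\infty$. Linear optimality holds under any one of the following conditions:

i) $\theta\le1/2$;

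ii) $p_0\le4$ and $r\le2$;

iii) $r\ge(1+3/\sqrt2)\,\theta$.

It fails for all sufficiently large $p_0$ if

$$r+\rho^2<4\qquad\text{and}\qquad\theta+\theta^2\big(1-\tfrac12\sqrt{r+\rho^2}\big)^2>1. \tag{6.1}$$

For each $r<3$, condition (6.1) holds whenever $\theta$ is close enough to 1.

*Proof:* i) By (2.12), $\lambda_i<1+\theta\lambda_{i+1}$ for $i<N$. The $\lambda_i$ are bounded, and $\lambda_N=1$ if $N$ is finite. Hence $\lambda_i<1/(1-\theta)$ and $b_i<1$ for all $i$, so no stage is singular.

ii) If $z_i>0$, then $p_i>4$ by (2.13), so $i\ge1$. Since $\lambda_i=1$, stage $i-1$ is regular with $b=\theta$. At that stage

$$q=\frac kL=\frac{k(1-\theta k^2)}{1-\theta k}<k(1+k)<2.$$

Hence $p_i<r+2\le4$, a contradiction.

iii) By i), we may assume $\theta>1/2$. Call a stage *marked* if $b\ge1$ and $q>1$. Every singular stage is marked. We show that the successor of a marked stage is marked.

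The successor has $\lambda\ge1/\theta$, so it is regular and not final, with $k\le\theta\le b$. Its variance satisfies

$$p>r+\rho^2>(2+3/\sqrt2)\,\theta>2. \tag{6.2}$$

Put $h=1+\alpha=sL/(1-L)$. By (2.14), $\alpha\le\theta$, so $h<2$. From $1/L=1+s/h$ we get

$$k=\frac{s(1+s/h)}{1+s},\qquad p=k(1+s)(1+s/h).$$

The inequality $k\le1$ gives $s\le\sqrt h$. If $h>1$, then

$$p\le\theta(2+\sqrt h+1/\sqrt h)<(2+3/\sqrt2)\,\theta,$$

contrary to (6.2). Hence $h\le1$, so $b\ge1$, $s\le1$ and $q=p/(1+s)>1$. The successor is therefore marked.

For finite $N$ this is impossible, as $b_N=0$. For $N=\infty$, the bounds $s\le1$ and $k\le\theta$ pass to the fixed point. There, (5.5) gives

$$r\le p(1-\theta t)=pL/\lambda\le k(1+s)\le2\theta,$$

again a contradiction.

Finally, assume (6.1), and consider stage 1 at $p=r+\rho^2<4$. It is regular by (2.13), and $k\le\sqrt p/2$. Since $a\le1$ and $b\ge\theta$, (2.11) gives $V_1'(p)\ge1+\theta(1-\sqrt p/2)^2>1/\theta$. Proposition 4.1 completes the proof. □

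*Remark 6.1:* The constants 4 in ii) and $1+3/\sqrt2$ in iii) are sharp already for $N=2$. As $\theta\uparrow1$, we have $\hat p-\rho^2\to1+3/\sqrt2$, which proves the claim for iii). For ii), choose $\theta$ with $\hat p=2$ and take $r=2-2\rho^2$. Then $\bar q=2$, and linear optimality fails for every $p_0>4$. □

### B. The Loss from Affine Policies

*Proposition 6.1:* For finite $N$, with payoffs in units of $\sigma_w$,

$$\tfrac12(N-2\sqrt N-1)\le\sup_{\beta,\rho,r,p_0}(J^*-J_A)\le\tfrac12N .$$

*Proof:* Consider a Gaussian policy that earns $R(p_i,q_i)$ at each stage $i<N$ and uses $u_N=e_N$. The policy $\gamma^*$ is of this kind. Telescoping gives

$$2J=p_0+\sum_{i<N}\beta^i\big[1+\beta r-(1-\theta)q_i-\max\{\phi(p_i,q_i),0\}^2\big]. \tag{6.3}$$

The linear policy $L_i\equiv1$ has $2J\ge p_0+\sum_{i<N}\beta^{i+1}r$. This proves the upper bound.

For the lower bound, take $2N(1-\rho^2)\le r$ and $p_0\ge2N+2$, and choose $q_i=2(N-i)$ for $i<N$. Then $q_i\ge2$ and $p_i-q_i\ge2$, so $\phi(p_i,q_i)\le0$. By (6.3),

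$$2J^*-p_0\ge[1-2N(1-\theta)]\sum_{i<N}\beta^i. \tag{6.4}$$

For a best linear policy, (4.2) and Lemma 4.1 give

$$p_0\le2J_A\le p_0+1+\beta(r+C)-(1-\theta)q_0-\phi(p_0,q_0)^2 .$$

As $p_0\to\infty$, both $q_0$ and $\phi(p_0,q_0)$ thus remain bounded, which forces $q_0\to1$.

At stage 0, $2m_0-s_0\le p_0$. With $d_i=p_i-q_i$, the later stages satisfy

$$2m_i-s_i\le2\sqrt{d_i(1+s_i)}-s_i\le2\sqrt{d_i}+d_i,\qquad \sum_{i=1}^Nd_i\le q_0+Nr.$$

By the Cauchy–Schwarz inequality,

$$\limsup_{p_0\to\infty}(2J_A-p_0)\le2\sqrt{N(1+Nr)}+1+Nr.$$

Subtract this from (6.4), let $\theta\uparrow1$, and then let $r\downarrow0$. □

### C. The Vector Case

Let $N$ be finite, let $x_i$ and $u_i$ be vectors, and replace $\rho$ by a matrix $A$. The independent Gaussian variables $x_0,v_i,w_i$ now have covariances $\Sigma_0\ne0$, $\Sigma_v\ne0$ and $\Sigma_w\succ0$. The stage payoff is

$$(Hx_i)^\top(u_i-E[u_i|I_i])-\tfrac12u_i^\top Gu_i,\qquad G\succ0.$$

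This covers the ARMA extension proposed in [2], provided the controller observes the state vector of the process. The relaxation below is of the type used in [12].

*Theorem 6.1:* In this model, $\sup_\Gamma J$ and $\max_{\Gamma_R}J$ both equal the maximum of

$$\sum_{i=0}^N\beta^i\operatorname{tr}\big(HM_i-\tfrac12GS_i\big)$$

subject to $P_0=\Sigma_0$, $P_{i+1}=AQ_iA^\top+\Sigma_v$, $Q_i\succeq0$, and

$$\begin{pmatrix}P_i&M_i\\M_i^\top&S_i\end{pmatrix}\succeq0,\qquad\begin{pmatrix}P_i-Q_i&M_i\\M_i^\top&S_i+\Sigma_w\end{pmatrix}\succeq0 .$$

The maximum over $\Gamma_R$ is attained by a linear policy plus independent Gaussian noise.

*Proof:* For any policy, take the two block matrices to be the covariances of $(e_i,\tilde u_i)$ and $(\hat e_i,\tilde y_i)$. This gives a feasible point whose objective is at least $J$.

The program attains its maximum. Indeed, $P_i$ and $Q_i$ are bounded on the feasible set, $\|M_i\|^2\le\|P_i\|\|S_i\|$, and $G\succ0$.

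Given a maximizer, keep $M_i,S_i$ and define $P_0^\circ=\Sigma_0$ and

$$Q_i^\circ=P_i^\circ-M_i(S_i+\Sigma_w)^{-1}M_i^\top,\qquad P_{i+1}^\circ=AQ_i^\circ A^\top+\Sigma_v .$$

By induction, $P_i^\circ\succeq P_i$ and $Q_i^\circ\succeq Q_i$, so the first block inequality holds with $P_i^\circ$. With $\dagger$ denoting the pseudoinverse, use

$$u_i=M_i^\top(P_i^\circ)^\dagger e_i+\zeta_i,\qquad \zeta_i\sim N\big(0,\,S_i-M_i^\top(P_i^\circ)^\dagger M_i\big),$$

where the $\zeta_i$ are independent. The Kalman filter shows that this policy has moments $P_i^\circ,M_i,S_i$, so it attains the bound. The Appendix shows that its payoff can be approached within $\Gamma$. □

## VII. Conclusion

In the scalar problem, linear optimality fails exactly when the controller gains by adding noise. This never happens with two stages, and it can happen with any larger number. Deterministic policies based on the current state and past measurements can then approach the optimal payoff but cannot attain it. Over the infinite horizon, noise is needed at one stage at most, and the optimal law converges to a unique stationary linear one.

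Two questions remain open. We have not determined the best constant in Corollary 6.2 i). In the vector case we have found the finite-horizon value and a randomized optimum, but no counterpart of the existence criterion in Theorem 5.1.

## Appendix

We prove Lemma 2.1 ii), in the vector form also needed for Theorem 6.1. Setting the controls to zero after a large time reduces the scalar infinite-horizon case to a finite horizon. Write the Gaussian policy as

$$u_i=L_i(x_i-\hat x_i(I_i))+Z_i\xi_i,$$

where $\hat x_i(\cdot)$ is its affine Kalman predictor and $\xi_i$ is standard normal. The functions $\hat x_i(\cdot)$ are held fixed below.

Choose a coordinate $\ell_i$ of $x_i$ with positive variance. Number all components of $\xi_0,\dots,\xi_N$ by $\kappa=1,\dots,K$, and let $i(\kappa)$ be the stage of component $\kappa$. Replace that component by

$$\xi^{(n)}_\kappa=\Phi^{-1}\big(\{n^\kappa\ell_{i(\kappa)}\}\big),$$

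where $\Phi$ is the standard normal distribution function and braces denote the fractional part. Use the value zero on the null set where the fractional part vanishes. This defines a policy $\gamma^{(n)}\in\Gamma$.

Let $x=(x_0,\dots,x_N)$. For any real vector $\omega$ and nonzero integer vector $(h_\kappa)$, the Gaussian variable

$$\omega^\top x+2\pi\sum_\kappa h_\kappa n^\kappa\ell_{i(\kappa)}$$

has variance tending to infinity, because the highest power of $n$ dominates. The corresponding Fourier coefficient therefore tends to zero. It follows that $(x,\xi^{(n)})$ converges in law to $(x,\xi)$, with $\xi$ standard normal and independent of $x$.

Each fractional part has a density bounded uniformly in $n$, so every moment of $\xi^{(n)}$ is bounded in $n$. All controls and measurements are fixed affine functions of $(x,w,\xi^{(n)})$. Their joint second moments with $x$ thus converge to those under the Gaussian policy. Since

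$$E\big[(Hx_i)^\top E[u_i|I_i]\big]=E\big[(HE[x_i|I_i])^\top u_i\big],$$

it remains to prove that, under $\gamma^{(n)}$,

$$E\big\|E[x_i|I_i]-\hat x_i(I_i)\big\|^2\to0. \tag{A.1}$$

Let $\varphi$ be the density of $w_j$. For a fixed measurement history $y=(y_0,\dots,y_{i-1})$, put

$$\Lambda_n(y)=\prod_{j<i}\varphi\Big(y_j-L_j\big(x_j-\hat x_j(y_0,\dots,y_{j-1})\big)-Z_j\xi_j^{(n)}\Big).$$

The density of $I_i$ is $f_n(y)=E\Lambda_n(y)$, and the conditional mean of $x_i$ is $E[x_i\Lambda_n(y)]/f_n(y)$. By convergence in law and uniform integrability, these converge pointwise to their values under the Gaussian policy, namely a positive density $f(y)$ and $\hat x_i(y)$.

Scheffé's lemma gives $f_n\to f$ in $L^1$, so the difference in (A.1) tends to zero in probability. Its fourth moments are uniformly bounded, and (A.1) follows. Hence $J(\gamma^{(n)})$ converges to the payoff of the Gaussian policy. □

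## References

[1] E. Akyol, K. Viswanatha, and K. Rose, "On conditions for linearity of optimal estimation," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[2] T. Başar, "Solutions to a class of nonstandard stochastic control problems with active learning," *IEEE Trans. Automat. Contr.*, vol. 33, no. 12, pp. 1122–1129, 1988.

[3] T. Başar and M. Salmon, "Credibility and the value of information transmission in a model of monetary policy and inflation," CEPR Discussion Paper 338, 1989; *J. Econ. Dynam. Contr.*, vol. 14, 1990.

[4] L. M. Benveniste and J. A. Scheinkman, "On the differentiability of the value function in dynamic models of economics," *Econometrica*, vol. 47, pp. 727–732, 1979.

[5] W. A. Coppel, "The solution of equations by iteration," *Proc. Cambridge Philos. Soc.*, vol. 51, pp. 41–43, 1955.

[6] A. Cukierman and A. H. Meltzer, "A theory of ambiguity, credibility, and inflation under discretion and asymmetric information," *Econometrica*, vol. 54, pp. 1099–1128, 1986.

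[7] A. Gattami, "Feedback capacity of Gaussian channels revisited," arXiv:1511.06866.

[8] S. Huddart, J. S. Hughes, and C. B. Levine, "Public disclosure and dissimulation of insider trades," *Econometrica*, vol. 69, pp. 665–681, 2001.

[9] P. R. Kumar and P. Varaiya, *Stochastic Systems: Estimation, Identification and Adaptive Control*. Englewood Cliffs, NJ: Prentice-Hall, 1986.

[10] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853, 2026.

[11] P. R. Milgrom and R. J. Weber, "Distributional strategies for games with incomplete information," *Math. Oper. Res.*, vol. 10, pp. 619–632, 1985.

[12] O. Sabag, V. Kostina, and B. Hassibi, "Feedback capacity of MIMO Gaussian channels," arXiv:2106.01994.

[13] M. O. Sayin and T. Başar, "Deception-as-defense framework for cyber-physical systems," arXiv:1902.01364.
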